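\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cR}{\mathcal{R}}

\title{Memory to Act, Memory to Learn:\\ Minimax Regret under a Budget of Runtime States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with bounded runtime memory maps each history to one of a few states and acts on that state. Zou et al.\ (2026) modelled this as a contextual bandit with $N$ histories, $A$ actions and $K$ states, and proposed $\sqrt{AKT}$ as the minimax cost of learning over $T$ rounds. We determine this cost when the budget is enforced in every round, exploration included. With $K$ states and large $T$, the minimax regret in excess of the memory--distortion frontier is $\tilde\Theta(\sqrt{NAT})$. The lower bound holds even when $K$ states suffice to act optimally. A learner with $M\ge CK\log K$ states, held to the same $K$-state benchmark, has minimax excess regret
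\[
\tilde\Theta\Bigl(\min\Bigl\{T,\sqrt{T\,\bigl(K(N+A)+NA/M\bigr)}\Bigr\}\Bigr).
\]
The logarithmic overhead is needed regardless of computation: with $M=o(K\log K)$ states and $T\ge NA$, regret remains at least $(NA)^{1/2-o(1)}\sqrt T$. The upper bounds hold for all bounded rewards and all context distributions.
\end{abstract}

\section{Introduction}

A language agent cannot consult all of a long interaction whenever it answers. It works from a compressed memory, and it must learn from feedback which compression to use. Zou et al.~\cite{zou} formalized this problem by passing each history through one of $K$ runtime states. They defined the least decision loss that $K$ states allow, both on average, $\eps^\star(K)$, and in the worst case, $\eps^\star_\infty(K)\ge\eps^\star(K)$.

Their main guarantee \cite[Theorem~4]{zou} concerns a learner called DeMem. With $N$ histories, $A$ actions and a resolution parameter $\gamma$, it gives
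\begin{equation}\label{eq:demem}
\Reg(T)\le T\cdot O(\bar\eps^{\mathrm{cert}}_T)+\tilde O(\sqrt{AKT})+\tilde O(AN/\gamma^2),
\end{equation}
where $\bar\eps^{\mathrm{cert}}_T$ is the largest certified distortion among the partitions used. They pair it with a lower bound of order $T\eps^\star_\infty(K)+\sqrt{AKT}$ and describe $\sqrt{AKT}$ as the minimax statistical term.

These bounds leave the cost of learning undetermined for two reasons. First, $\bar\eps^{\mathrm{cert}}_T$ is not controlled by the frontier. It is a maximum over all epochs, including early ones in which every confidence interval is $[0,1]$, so the first term of \eqref{eq:demem} can be linear in $T$ even when $\eps^\star_\infty(K)=0$. Second, DeMem explores by playing the least sampled action of the full context. Such rounds do not pass through $K$ states.

In this paper the budget binds in every round, and regret is compared with $T\eps^\star(K)$ itself. We also let the learner's budget $M$ exceed the benchmark's budget $K$. This separates the memory needed to act from the memory needed to learn. Our results address three questions.

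\begin{itemize}[leftmargin=*]
\item \textbf{What does learning with $K$ states cost? --- As much as learning the whole reward table.}
A $K$-state learner attains $T\eps^\star(K)+O(\sqrt{NAT})$ (Theorem~\ref{thm:K}). For every $K\ge2$ and large $T$, this is optimal within a factor $\log^{3/2}N$, even on instances with $\eps^\star_\infty(K)=0$ (Theorem~\ref{thm:menu}).

\item \textbf{What do spare states buy? --- A tight memory--regret tradeoff.}
For $M\ge CK\log K$, the product $NA$ is replaced by $K(N+A)+NA/M$ (Theorem~\ref{thm:M}). Each term is necessary (Theorem~\ref{thm:menu}).

\item \textbf{How many spare states are needed before they help? --- A threshold at $K\log K$.}
With $M=o(K\log K)$ states, no learner improves on $\sqrt{NAT}$ by a fixed power of $NA$, even with unlimited computation (Theorem~\ref{thm:threshold}).
\end{itemize}

For example, let $N=A=K^3$, and let $T\ge K^6$ be polynomial in $K$. The minimax excess regret is $K^{3-o(1)}\sqrt T$ when $M=o(K\log K)$. It falls to $K^{5/2+o(1)}\sqrt T$ at $M=CK\log K$, and it reaches its floor $K^{2+o(1)}\sqrt T$ at $M=K^2$.

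\section{Related Work}

\paragraph{Sharing information across contexts.}
In a context-lumpable bandit, the contexts form $K$ groups with identical reward vectors. Lee et al.~\cite{lee} proved regret $\tilde O(\sqrt{K^3(N+A)T})$, and Lu and Zhang~\cite{lu} obtained the optimal $\tilde O(\sqrt{K(N+A)T})$. Both assign independently chosen actions to different contexts, so they can use on the order of $\min\{N,A\}$ states at once. We borrow two ideas: exploring at many accuracies \cite{lee,lu}, and stopping a comparison early against a baseline policy \cite{lu}. Theorem~\ref{thm:M} recovers the rate of \cite{lu} with $O(K\log K+\min\{N,A\}/K)$ states and without assuming equal reward vectors.

\paragraph{Bandits with a restricted interface.}
Kale~\cite{kale} analysed bandits that may consult only $M$ experts per round. As in his lower bound, we use the fact that some option must rarely be available. Li and Li~\cite{li} study a cache of actions fixed before the context arrives, with linear rewards. Their learning lower bound uses an independent bandit for each context. Such an instance can need a different action for each context, whereas Theorem~\ref{thm:menu} applies when two actions serve all contexts. Pase et al.~\cite{pase} constrain the communication rate between a decision maker and many agents, and identify the rates that permit sublinear regret.

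\paragraph{Coverage and testing.}
Choosing $K$ actions is a submodular coverage problem. Azizi et al.~\cite{azizi} use about $K\log N$ actions to compete with the best $K$ over $N$ successive bandit tasks. Our selection rule adapts threshold greedy \cite{bv}. Logarithmic overhead is a classical computational barrier for set cover \cite{feige}, and Indyk et al.~\cite{indyk} prove query lower bounds for that problem. Theorem~\ref{thm:threshold} gives a statistical barrier for regret. The priors behind Theorem~\ref{thm:menu} follow the moment-matching method for testing positivity \cite{jn,bcg}. Theorem~\ref{thm:K} is a direct adaptation of the MOSS index \cite{ab,ls}. Our main contributions are the two lower bounds and the learner that attains the tradeoff in $M$.

\section{Problem Setup and Fundamental Limits}

We first express the memory constraint as a restriction on menus of actions. We then define the excess regret and state two lower bounds for it.

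\subsection{Memory-constrained decision model}

As in the definition of the frontier in \cite{zou}, we fix the query, so a context is a history $x\in[N]$. Contexts $X_t$ are i.i.d.\ from an unknown distribution $p$. Playing $a\in[A]$ in context $x$ returns an independent reward in $[0,1]$ from a fixed law with unknown mean $\mu(x,a)$. Write
\[
\Delta(x,a)=\max_{a'}\mu(x,a')-\mu(x,a),\qquad \Reg(T)=\sum_{t=1}^T\Delta(X_t,A_t).
\]

Before $X_t$ is drawn, an \emph{$M$-state learner} chooses an encoder $g_t:[N]\to[M]$ and a decision rule $\pi_t:[M]\to[A]$. It may use all past contexts and rewards, and private randomness. It then plays $A_t=\pi_t(g_t(X_t))$. Equivalently, it chooses a policy $f_t:[N]\to[A]$ whose range $S_t$ has at most $M$ elements. We call $S_t$ the \emph{menu}. As in \cite{zou}, stored statistics do not count against the budget.

Throughout, $2\le K\le\min\{N,A\}$ and $M\ge K$. The learner knows $N,A,K,M,T$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and tildes hide powers of $\log(NAT)$.

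\subsection{Regret above the distortion frontier}

The average and worst-case frontiers of \cite{zou} are
\[
\eps^\star(K)=\min_{|S|\le K}\sum_xp_x\min_{a\in S}\Delta(x,a),\qquad
\eps^\star_\infty(K)=\min_{|S|\le K}\max_x\min_{a\in S}\Delta(x,a).
\]
Every $K$-state learner has $\EE\Reg(T)\ge T\eps^\star(K)$ on every instance. Call an instance \emph{lossless} if $\eps^\star_\infty(K)=0$. With infima over $M$-state learners, define
\[
\cR_T(M)=\inf\sup_{\text{all instances}}\bigl(\EE\Reg(T)-T\eps^\star(K)\bigr),\qquad
\cR^0_T(M)=\inf\sup_{\text{lossless instances}}\EE\Reg(T).
\]
Clearly $\cR^0_T(M)\le\cR_T(M)\le T$. We prove lower bounds for $\cR^0_T$ and upper bounds for $\cR_T$. Set
\[
d_M=K(N+A)+NA/M .
\]

\subsection{The statistical cost of a bounded menu}

\begin{theorem}[Lower bound for $M$ states]\label{thm:menu}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For every $T$, \ $\cR^0_T(M)\ge c\min\{T,\sqrt{d_MT}\}/\log^2N$.
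\item If $T\ge NA(K^2+\log N)$, then
\[
\cR^0_T(M)\ge\frac{c}{\log^{3/2}N}\sqrt{\frac{NAT}{M-K+1}} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:menu}. Some action is on the menu in only $O(MT/A)$ rounds. Since the menu precedes the context, these rounds are spread evenly over the contexts, and the learner cannot study the action closely on a chosen few. We construct one action that is never useful and another that is useful on half the contexts, and show that such shallow samples cannot tell them apart.

\subsection{A threshold for spare states}

Theorem~\ref{thm:menu} leaves room for $2K$ states to improve on $K$ states by a factor $\sqrt K$. The next result rules this out when $K$ is polynomially large.

\begin{theorem}[Few spare states give little]\label{thm:threshold}
If $T\ge NA$, then
\[
\cR^0_T(M)\ge\sqrt{NAT}\,\exp\Bigl(-C\sqrt{(M/K)\log(NA)}\Bigr).
\]
\end{theorem}

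The proof is in Appendix~\ref{app:threshold}. It plants a set of at most $K$ actions that contains an optimal action for every context. The set is visible only through a parity constraint among $k$ groups of its actions. Increasing $k$ makes it harder to find, but also makes arbitrary menus better. The bound balances these two effects.

\section{Online Learning with Spare Memory States}

Let $v(f)=\sum_xp_x\mu(x,f(x))$. Let $v_K$ be the largest value of a policy that uses at most $K$ actions, and put $\gap(f)=v_K-v(f)$. For any learner,
\begin{equation}\label{eq:excess}
\EE\Reg(T)-T\eps^\star(K)=\EE\sum_{t=1}^T\gap(f_t).
\end{equation}

\subsection{Optimistic menus and budgeted refinement}

\paragraph{Optimistic menus.}
With $K$ states, the learner keeps an upper confidence index for each context--action pair. It plays the $K$-action policy with the largest average index under the empirical context distribution. No separate exploration rounds are needed.

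\paragraph{Screening candidates.}
With spare states, the learner keeps an incumbent policy $f$ and places a batch of candidate actions on the menu beside it. To screen a candidate $a$, it draws random contexts $x$ and random margins $r\in[0,1]$, and tests whether $a$ beats $f(x)$ by $r$. The fraction of successes estimates the gain from adding $a$. Small margins are expensive to test, but they are rarely drawn.

\paragraph{Halving the gap.}
Suppose that the incumbent has gap at most $2\eta$. Algorithm~\ref{alg:refine} adopts candidates whose gain is at least of order $\eta/K$. If $128K$ are adopted, the value has risen by $\eta$. If the candidates run out first, no $K$ actions can improve the incumbent by more than $\eta$. In both cases the new gap is at most $\eta$. Thus $M$ states pay for about $M/K$ halvings, and the optimistic learner is needed only for a coarse start.

\begin{algorithm}[t]
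\caption{$\textsc{Refine}(f,\eta)$; the subroutines are specified in Appendix~\ref{app:construction}}\label{alg:refine}
\begin{algorithmic}[1]
\State Run a \textbf{pilot} to estimate the context frequencies
\State $W\gets[A]$, \quad $b\gets\min\{\lfloor M/2\rfloor,\lceil N/K\rceil\}$
\While{$W\neq\emptyset$ and fewer than $128K$ actions have been adopted}
\State \textbf{Screen} a batch of $\min\{b,|W|\}$ actions from $W$ against $f$
\State Remove from $W$ the actions that fail
\State If any action passes, \textbf{adopt} one such action into $f$ and remove it from $W$
\EndWhile
\State \Return $f$
\end{algorithmic}
\end{algorithm}

\subsection{Regret guarantees}

\begin{theorem}[Upper bound for $K$ states]\label{thm:K}
There is a $K$-state learner such that, on every instance,
\[
\EE\Reg(T)\le T\eps^\star(K)+C\sqrt{NAT}.
\]
For each $\delta\in(0,1)$, a $K$-state variant has $\Reg(T)\le T\eps^\star(K)+C\sqrt{NAT\log(NAT/\delta)}$ with probability at least $1-\delta$.
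\end{theorem}

\begin{theorem}[Upper bound for $M$ states]\label{thm:M}
There is an $M$-state learner such that, on every instance,
\[
\EE\Reg(T)\le T\eps^\star(K)+C\log^{3/2}(NAT)\sqrt{T\bigl(d_M+NA\,2^{-M/(512K)}\bigr)} .
\]
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. Combining them with the lower bounds gives the minimax rates.

\begin{corollary}[Memory--regret tradeoff]\label{cor:main}
The following hold for both $\cR_T$ and $\cR^0_T$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $T\ge NA(K^2+\log N)$, then $c\sqrt{NAT}/\log^{3/2}N\le\cR_T(K)\le C\sqrt{NAT}$.
\item If $M\ge1024K\log_2K$, then $\cR_T(M)=\tilde\Theta(\min\{T,\sqrt{d_MT}\})$. If $K$ is polylogarithmic in $NAT$, this holds for every $M\ge K$.
\item Fix $\zeta>0$. Let $NA\to\infty$ with $K,\,N/K,\,A/K\ge(NA)^\zeta$ and $NA\le T\le(NA)^{O(1)}$. Then $\cR_T(M)/\sqrt{NAT}$ is at least $(NA)^{-o(1)}$ if $M=o(K\log K)$, and at most $(NA)^{-\zeta/2+o(1)}$ if $M\ge1024K\log_2K$.
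\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:menu}(b) and~\ref{thm:K}. Since $2^{-y}\le1/y$, we always have $2^{-M/(512K)}\le512K/M$. When $M\ge1024K\log_2K$, we also have
$2^{-M/(512K)}\le K^{-1}2^{-M/(1024K)}\le1024/M$.
Theorems~\ref{thm:menu}(a) and~\ref{thm:M} now give (ii). Part (iii) follows from Theorem~\ref{thm:threshold}, part (ii), and $d_M\le3(NA)^{1-\zeta}$.
\end{proof}

Part (i) is consistent with \eqref{eq:demem}, whose first term absorbs the missing cost. It shows, however, that $\sqrt{AKT}$ is not the minimax statistical term. No $K$-state learner can guarantee regret $O(T\eps^\star_\infty(K))+\tilde O(\sqrt{AKT}+\mathrm{poly}(N,A))$.

\section{Conclusion}

A memory that is just large enough to act optimally can be as costly to learn as the full reward table. Spare states reduce this cost because they let different contexts test different actions at the same time. Polynomial savings begin at $\Theta(K\log K)$ states, and from there the optimal regret is governed by $K(N+A)+NA/M$. Between $K$ and $K\log K$ states our bounds need not match within logarithmic factors; Appendix~\ref{app:scope} describes what remains open.

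\appendix

\section{Additional Preliminaries}

\subsection{Concentration}

If $Y$ is a sum of independent $[0,1]$-valued variables and $\EE Y=\lambda$, then
\begin{equation}\label{eq:chernoff}
\Pr(Y\le\lambda/2)\le e^{-\lambda/8},\qquad\Pr(Y\ge2\lambda)\le e^{-\lambda/3},\qquad\Pr(Y\ge y)\le2^{-y}\quad(y\ge6\lambda).
\end{equation}
If $Y$ is binomial, then $\Pr(Y\ge\lfloor\lambda\rfloor)\ge1/2$, and for integers $k\ge1$,
\begin{equation}\label{eq:binom}
\|Y\|_k:=(\EE Y^k)^{1/k}\le\lambda+k.
\end{equation}
Indeed, $\EE Y^k=\lambda\EE(1+Y')^{k-1}$, where $Y'$ has one trial fewer. This is at most $\lambda(1+\|Y\|_{k-1})^{k-1}$, and \eqref{eq:binom} follows by induction.

We also use \cite[Lemma~9.3]{ls}. Let $\hat\mu_n$ be the average of the first $n$ terms of an i.i.d.\ sequence in $[0,1]$ with mean $\mu$, and let $\log_+=\max\{0,\log\}$. For $\tau>1$ and $u>0$,
\begin{equation}\label{eq:moss}
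\Pr\Bigl(\exists n\ge1:\ \hat\mu_n+\sqrt{(4/n)\log_+(\tau/n)}\le\mu-u\Bigr)\le\frac{15}{\tau u^2}.
\end{equation}

\subsection{A lower bound for every budget}

The next lemma is standard; compare \cite{lee}.

\begin{lemma}\label{lem:base}
For every $M$, \ $\cR^0_T(M)\ge c\min\{T,\sqrt{K(N+A)T}\}$.
\end{lemma}

\begin{proof}
For $m\ge2$ and $\tau\ge1$, there is a prior on $m$-armed Bernoulli bandits under which every algorithm has expected regret at least $c\min\{\tau,\sqrt{m\tau}\}$ in $\tau$ rounds \cite[proof of Theorem~5.1]{auer}.

Take $(n,m)=(\min\{N,T\},K)$ or $(\min\{K,T\},A)$, and let $\tau=\lfloor T/n\rfloor$. Let $p$ be uniform on $n$ contexts. Give each of them an independent draw from the prior on the first $m$ actions, and set all other rewards to zero. The instance is lossless because $\min\{n,m\}\le K$.

Each of the $n$ contexts appears at least $\tau$ times with probability at least $1/2$. Given the context sequence and the other contexts' rewards, the learner acts on it as a bandit algorithm. Playing a zero-reward action is dominated by playing one of the $m$ actions and ignoring the result. The total regret is therefore at least $(n/2)\,c\min\{\tau,\sqrt{m\tau}\}$. The better of the two choices gives the claim.
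\end{proof}

\section{Proofs of the Fundamental Limits}

\subsection{Proof of Theorem~\ref{thm:menu}}\label{app:menu}

\begin{lemma}[Two priors that look alike]\label{lem:priors}
Let $m\ge L\ge1$ be integers, $B=\frac18\sqrt{L/m}$ and $\theta_+=B/(2L^2)$. There are distributions $\nu_0$ on $[-B,0]$ and $\nu_1$ on $[-B,0]\cup\{\theta_+\}$, with $\nu_1(\theta_+)\ge1/2$, that have the following property. Draw $\theta\sim\nu_i$ and then $m$ independent $\mathrm{Bernoulli}(1/2+\theta)$ variables. The laws of the sample for $i=0$ and $i=1$ are within total variation distance $2^{-L}$.
\end{lemma}

\begin{proof}
Let $z_j=\cos(j\pi/L)$ for $0\le j\le L$, and let $y=1+L^{-2}$. Lagrange interpolation gives weights $\lambda_j$ of sign $(-1)^j$ such that $P(y)=\sum_j\lambda_jP(z_j)$ for every polynomial $P$ of degree at most $L$. Taking $P=1$ gives $\sum_j\lambda_j=1$. Taking the Chebyshev polynomial of degree $L$ gives
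\[
\sum_j|\lambda_j|=\cosh(L\operatorname{arccosh}y)\le\cosh\sqrt2<3 .
\]
Hence the measures $\sum_{j\text{ even}}\lambda_j\delta_{z_j}$ and $\delta_y+\sum_{j\text{ odd}}|\lambda_j|\delta_{z_j}$ have the same moments up to order $L$, and their common mass is below $2$. Normalize them and push them forward under $z\mapsto B(z-1)/2$ to obtain $\nu_0$ and $\nu_1$.

Encode the sample as $\chi\in\{\pm1\}^m$. Its density with respect to the uniform law is
\[
\EE_{\nu_i}\prod_{j=1}^m(1+2\theta\chi_j)=\sum_{U\subseteq[m]}\EE_{\nu_i}(2\theta)^{|U|}\prod_{j\in U}\chi_j .
\]
The coefficients agree for $|U|\le L$ and otherwise differ by at most $2(2B)^{|U|}$. By Cauchy--Schwarz and Parseval's identity, the squared total variation distance is at most
\[
\sum_{j>L}\binom mj(2B)^{2j}\le\sum_{j>L}\Bigl(\frac{4emB^2}{j}\Bigr)^j\le\sum_{j>L}4^{-j}\le4^{-L}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:menu}
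Let $\kappa\in\{0,K-2\}$ and $s=M-\kappa$. If $N,A\ge2K$ and $A\ge32s$, then
\[
\cR^0_T(M)\ge c\min\Bigl\{\frac{T}{\log^2N},\ \frac{\sqrt{NAT/s}}{\log^{3/2}N},\ \frac{sT}{\kappa}\Bigr\},
\]
where the last entry is omitted if $\kappa=0$.
\end{proposition}

\begin{proof}
Set $\tau=16sT/A\le T/2$, $L=\lceil\log_2(32N)\rceil$ and $m=L+\lceil12\tau/N\rceil$. Take $\nu_0,\nu_1,\theta_+$ from Lemma~\ref{lem:priors}.

\paragraph{Instances.}
There are $\kappa$ \emph{anchor} contexts, each of probability $1/(2\kappa)$. Each has its own anchor action, which pays $1$ there and $0$ elsewhere. All other actions pay $0$ on anchor contexts. The remaining \emph{ordinary} contexts share the remaining mass equally. Each has probability at most $2/N$, and together they have probability at least $1/2$.

On ordinary contexts, one default action has Bernoulli rewards with mean $1/2$. Each of the remaining $A-\kappa-1\ge A/2$ \emph{candidates} $a$ has Bernoulli rewards with mean $1/2+\theta_{x,a}$. Under $P_0$, all the $\theta_{x,a}$ are independent with law $\nu_0$. Under $P_a$, those of candidate $a$ have law $\nu_1$ instead. Every context has an optimal action among the anchor actions, the default and $a$. Since $\kappa+2\le K$, all these instances are lossless.

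\paragraph{A rarely offered candidate.}
Fix a learner, and let $k_t$ be the number of anchor actions missing from $S_t$. If $\EE_0\sum_tk_t\ge sT$, then the regret under $P_0$ is at least $sT/(2\kappa)$ and we are done. Suppose otherwise, and let $\tau_a=|\{t:a\in S_t\}|$. The menu holds at most $s+k_t$ candidates, so some candidate $a$ has $\EE_0\tau_a\le4sT/A$. Thus $P_0(\tau_a>\tau)\le1/4$.

Let $E$ be the event that $\tau_a\le\tau$ and that no ordinary context appears more than $m$ times in rounds with $a\in S_t$. Because $S_t$ is chosen before $X_t$, the contexts in these rounds form an initial segment of an i.i.d.\ sequence with law $p$. Apply \eqref{eq:chernoff} to its first $\lfloor\tau\rfloor$ terms to get
\[
P_0(E)\ge\tfrac34-N2^{-m}\ge\tfrac34-\tfrac1{32}.
\]

\paragraph{Change of measure.}
Draw the successive rewards of each context--action pair in advance. The event $E$ is determined by the contexts, the learner's randomness, the rewards of the other actions, and the first $m$ rewards of $(x,a)$ for each ordinary $x$. Indeed, $E$ has already failed before any later reward of such a pair is seen. By Lemma~\ref{lem:priors}, the joint laws of these variables under $P_0$ and $P_a$ are within distance $N2^{-L}\le1/32$. Hence $P_a(E)\ge11/16$.

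Under $P_a$, with probability at least $1/2$, at least half of the ordinary contexts have $\theta_{x,a}=\theta_+$. With probability at least $3/16$, both this event and $E$ occur. In that case at least $T/2$ menus omit $a$, and each of these rounds has $\sum_xp_x\Delta(x,f_t(x))\ge\theta_+/4$. So the expected regret under $P_a$ is at least $cT\theta_+$. Finally, $\theta_+=1/(16L^{3/2}\sqrt m)$ and $m\le2L+192sT/(NA)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
If a size condition in Proposition~\ref{prop:menu} fails, then $NA/s\le16K(N+A)$, and its conclusion follows from Lemma~\ref{lem:base}. So that conclusion always holds. Taking $\kappa=0$ and combining with Lemma~\ref{lem:base} proves (a). For (b), take $\kappa=K-2$, so that $s\le2(M-K+1)$. The assumption on $T$ gives $\sqrt{NAT}\le T/K$ and $\sqrt{NAT}\le T/\sqrt{\log N}$. Hence the middle entry of the minimum is the smallest, up to a constant.
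\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Let $\rho=M/K$, $\ell=\log_2(NA)$ and $w=\sqrt{\rho\ell}$. Then $w\ge1$ and $\rho,\ell\le w^2$. We must prove that $\cR^0_T(M)\ge2^{-Cw}\sqrt{NAT}$.

\paragraph{Parameters.}
Let $C_1$ be a large absolute constant. If $\min\{N,A\}\le K2^{C_1w}$, the claim follows from Lemma~\ref{lem:base}. If $K\le2^{C_1w}$, then $M\le w^22^{C_1w}$ and it follows from Theorem~\ref{thm:menu}(a). We may therefore assume that $K$, $N/K$ and $A/K$ all exceed $2^{C_1w}$. In particular $w<\ell$. Set
\[
k=\lceil\ell/w\rceil,\qquad h=\lfloor K/k\rfloor,\qquad A_0=\lfloor A/k\rfloor,\qquad\beta=\frac{2^{-w}}{200k}.
\]
Then $2\le k\le k\rho\le2w$. For large $C_1$ we have $h\ge K/(2k)$ and $A_0\ge A/(2k)$, and hence $M/h\le4w$. Using $M\log A\le Kw^2$, we also have, for large $C_1$,
\begin{equation}\label{eq:sizes}
K\le\beta A,\qquad\frac{2M}{A_0}\le0.1,\qquad2N2^{-6\beta A}\le0.1,\qquad A^Me^{-N2^{-4w}/16}\le0.1 .
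\end{equation}
Let $m=\lceil T/(\beta NA)\rceil$ and $\xi=\beta/\sqrt{2m}$. Since $T\ge NA$,
\begin{equation}\label{eq:xi}
\xi\ge\tfrac12\beta^{3/2}\sqrt{NA/T}.
\end{equation}

\paragraph{Instances.}
Contexts are uniform. Rewards are Bernoulli with means $1/2+\xi z_{x,a}$, where $z$ is a binary matrix. Define $\omega$ by $(1-\omega)^h=1/2$, so that $\omega\le1/h$. Under the reference law $P_0$, the bits $z_{x,a}$ are independent $\mathrm{Bernoulli}(\omega)$ variables.

Fix $k$ disjoint sets of $A_0$ actions. Independently choose a uniform $h$-subset $G_j$ of the $j$th set, and write $G=(G_1,\dots,G_k)$. Let $\sigma_{x,j}=1$ if row $x$ vanishes on $G_j$, and $\sigma_{x,j}=-1$ otherwise. For fixed $G$, these are independent fair signs under $P_0$. Define the planted law by
\[
\frac{dP_G}{dP_0}(z)=\prod_{x=1}^N\Bigl(1-\prod_{j=1}^k\sigma_{x,j}\Bigr).
\]
Under $P_G$ the rows are independent, and each has a one in $\bigcup_jG_j$. Since $kh\le K$, the instance is lossless.

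\paragraph{Step 1: a good menu contains most of $G_1$.}
Call a nonempty set $S$ \emph{poor} if $|S|\le M$ and $|S\cap G_1|\le h/2$. For a poor set,
\[
P_G(\text{row $x$ vanishes on }S)=(1-\omega)^{|S|}\Bigl(1-\prod_{j}\bigl(2^{|S\cap G_j|/h}-1\bigr)\Bigr)\ge2^{-M/h}(2-\sqrt2)\ge\tfrac122^{-4w}.
\]
There are at most $A^M$ poor sets. By \eqref{eq:chernoff} and \eqref{eq:sizes}, with $P_G$-probability at least $0.9$, at least $N2^{-4w}/4$ rows vanish on each of them. On this event, every policy with a poor menu has average regret at least $\xi2^{-4w}/4$.

\paragraph{Step 2: the learner can be simulated from few bits of each row.}
By Pinsker's inequality, the laws of $m$ rewards with $z_{x,a}=0$ and with $z_{x,a}=1$ are within distance $\xi\sqrt{2m}=\beta$. We can therefore write them as $(1-\beta)\lambda+\beta\lambda_0$ and $(1-\beta)\lambda+\beta\lambda_1$, for probability laws $\lambda,\lambda_0,\lambda_1$.

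A simulator runs the learner as follows. It draws the contexts itself, and it flags each pair $(x,a)$ independently with probability $\beta$. For a flagged pair, it reads $z_{x,a}$ and draws the first $m$ rewards from $\lambda_{z_{x,a}}$. For an unflagged pair, it draws them from $\lambda$. If a pair is played more than $m$ times, it reads $z_{x,a}$ and draws the later rewards from their true law. This reproduces the interaction exactly, for every $z$.

If context $x$ appears $n_x$ times, the number of bits read in row $x$ is at most its number of flags plus $n_x/m$. Stop the simulator if it is about to exceed $u=\lfloor12\beta A\rfloor$ reads in some row. Since $\EE n_x\le\beta Am$, the bounds \eqref{eq:chernoff} show that this has probability at most $2N2^{-6\beta A}\le0.1$. The simulator outputs the menu $S$ of a uniformly random round, or $S=\emptyset$ if it was stopped.

\paragraph{Step 3: these bits do not reveal $G$.}
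Let $H$ consist of the simulator's randomness and the bits it reads. Let $R_x$ be the set of positions read in row $x$, and let $Y_x$ be the number of ones among them. Under $P_0$, given $H$, the unread bits are still independent $\mathrm{Bernoulli}(\omega)$ variables. Put $\bar\sigma_{x,j}=\EE_0[\sigma_{x,j}\mid H]$. The likelihood ratio of $H$ under $P_G$ with respect to $P_0$ is
\[
\prod_x\Bigl(1-\prod_j\bar\sigma_{x,j}\Bigr)\ge1-\sum_x\prod_j|\bar\sigma_{x,j}| .
\]
The total variation distance between the two laws of $H$ is therefore at most $\sum_x\EE_0\prod_j|\bar\sigma_{x,j}|$.

If a one has been read in $G_j\cap R_x$, then $\bar\sigma_{x,j}=-1$. Otherwise $\bar\sigma_{x,j}=2^{|G_j\cap R_x|/h}-1$, which lies in $[0,|G_j\cap R_x|/h]$. In both cases
\[
|\bar\sigma_{x,j}|\le\sum_{a\in G_j\cap R_x}(z_{x,a}+1/h).
\]
For fixed $H$, the average of the right side over $G_j$ is at most $(hY_x+u)/A_0$. Under $P_0$, the groups are independent of each other and of $H$. Also, each newly read bit is $\mathrm{Bernoulli}(\omega)$ given the past, so $Y_x$ is stochastically dominated by $\mathrm{Binomial}(u,\omega)$. By \eqref{eq:binom} and \eqref{eq:sizes}, $\|hY_x+u\|_k\le2u+hk\le25\beta A$. The total variation distance, averaged over $G$, is thus at most
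\[
N\Bigl(\frac{25\beta A}{A_0}\Bigr)^k\le N(50k\beta)^k=N2^{-wk}4^{-k}\le0.1 .
\]

\paragraph{Step 4: regret.}
Under $P_0$, the output $S$ is independent of $G_1$. Markov's inequality bounds the probability of $|S\cap G_1|>h/2$ by $2M/A_0\le0.1$. By Step 3, this probability is at most $0.2$ under $P_G$, averaged over $G$. By Step 2, the learner's menu in a uniformly random round is then poor with probability at least $0.7$. With Step 1, its expected regret is at least $0.6\,T\xi2^{-4w}/4$. By \eqref{eq:xi} and $\beta\ge2^{-w}/(400w)$, this is at least $2^{-Cw}\sqrt{NAT}$. \qed

\section{The Learners: Full Construction and Analysis}\label{app:upper}

Throughout this appendix, $f^\star$ is a policy with at most $K$ actions and value $v_K$.

\subsection{Proof of Theorem~\ref{thm:K}}

Both bounds are trivial if $T\le NA$, so let $\tau=T/(NA)>1$. Put $\psi(n)=\sqrt{(4/n)\log_+(\tau/n)}$. If $(x,a)$ has been played $n\ge1$ times before round $t$, with average reward $\hat\mu_n(x,a)$, set
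\[
U_t(x,a)=\min\{1,\hat\mu_n(x,a)+\psi(n)\}.
\]
Set $U_t(x,a)=1$ if $n=0$. Let $\hat p_t$ be the empirical distribution of $X_1,\dots,X_{t-1}$, with $\hat p_1$ arbitrary. The learner chooses $f_t$ to maximize $\sum_x\hat p_t(x)U_t(x,f(x))$ over policies $f$ with at most $K$ actions. Since $U_t\in[0,1]$,
\begin{equation}\label{eq:three}
\gap(f_t)\le\sum_xp_x(\mu-U_t)(x,f^\star(x))+\|\hat p_t-p\|_1+\sum_xp_x(U_t-\mu)(x,f_t(x)).
\end{equation}

Integrating \eqref{eq:moss} bounds the expectation of the first term by $2\sqrt{15/\tau}$. The second term has expectation at most $\sqrt{N/(t-1)}$ for $t\ge2$. The third has the same expectation as $(U_t-\mu)(X_t,A_t)$. Each sample count of each pair occurs in at most one play, so
\[
\sum_t(U_t-\mu)(X_t,A_t)\le\frac T{\sqrt\tau}+\sum_{x,a}\Bigl[1+\sum_{n\ge1}\psi(n)+\sum_{n\ge1}\bigl(\hat\mu_n(x,a)-\mu(x,a)-\tau^{-1/2}\bigr)_+\Bigr].
\]
Here $\sum_n\psi(n)\le\int_0^\tau\psi=2\sqrt{2\pi\tau}$. By Hoeffding's inequality, the last inner sum has expectation at most
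\[
\int_{\tau^{-1/2}}^\infty\sum_{n\ge1}e^{-2nu^2}\,du\le\int_{\tau^{-1/2}}^\infty\frac{du}{2u^2}=\frac{\sqrt\tau}2 .
\]
Since $T/\sqrt\tau=NA\sqrt\tau=\sqrt{NAT}$, summing \eqref{eq:three} and using \eqref{eq:excess} proves the first claim.

For the second claim, use $\psi(n)=\sqrt{\iota/n}$ with $\iota=\log(8NAT/\delta)$. Each of the following fails with probability at most $\delta/4$.
\begin{itemize}[nosep]
\item For all pairs and all $n\le T$, $|\hat\mu_n-\mu|\le\psi(n)$ (Hoeffding).
\item For $2\le t\le T$, $\|\hat p_t-p\|_1\le(\sqrt N+\sqrt{2\iota})/\sqrt{t-1}$ (bounded differences).
\item The third terms of \eqref{eq:three} sum to at most $\sum_t(U_t-\mu)(X_t,A_t)+C\sqrt{T\iota}$ (Azuma).
\item $\Reg(T)\le T\eps^\star(K)+\sum_t\gap(f_t)+C\sqrt{T\iota}$ (Azuma).
\end{itemize}
When all four hold, the first term of \eqref{eq:three} is nonpositive, and Cauchy--Schwarz gives $\sum_t(U_t-\mu)(X_t,A_t)\le NA+4\sqrt{NAT\iota}$. The claim follows. \qed

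\subsection{Construction of the $M$-state learner}\label{app:construction}

Let $\Lambda=\lceil C_0\log(NAT)\rceil$ for a large absolute constant $C_0$, and put
\[
D=d_M+NA\,2^{-M/(512K)},\qquad\eta_*=\sqrt{\Lambda^3D/T}.
\]
We must bound \eqref{eq:excess} by $CT\eta_*$. This is trivial if $\eta_*\ge1$, and it follows from Theorem~\ref{thm:K} if $M<512K$. In the remaining case set
\[
J=\min\bigl\{\lfloor M/(512K)\rfloor,\lceil\log_2(1/\eta_*)\rceil\bigr\},\qquad\eta_j=2^{J-j}\eta_*\quad(0\le j\le J).
\]
Note that $\eta_1<1$. The learner obtains an initial policy, applies $\textsc{Refine}(\cdot,\eta_j)$ for $j=1,\dots,J$, and then plays the result. This schedule is cut off at round $T$.

\paragraph{Initial policy.}
If $\eta_0\ge1$, take any constant policy. Otherwise make $2\Lambda$ independent runs of the learner of Theorem~\ref{thm:K}. Each lasts $\lceil CNA/\eta_0^2\rceil$ rounds, so that its expected gap per round is at most $\eta_0/4$. From each run keep the policy of a uniformly random round. Play each kept policy for $\lceil8\Lambda/\eta_0^2\rceil$ rounds, and select the one with the largest average reward.

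\medskip
The remaining definitions concern one call of $\textsc{Refine}(f,\eta)$. Let $\eps=\eta/8$, and let
\[
\alpha_f(x,a)=\mu(x,a)-\mu(x,f(x))
\]
be the advantage of $a$ over the current incumbent.

\paragraph{Pilot.}
Play $f$ for $\lceil48\Lambda N/\eps\rceil$ rounds, and let $\hat p$ be the empirical context distribution. Let $F=\{x:\hat p_x\ge\eps/N\}$. For $x\in F$ put $\eps_x=\eps\max\{1,(N\hat p_x)^{-1/2}\}$. Then, using Cauchy--Schwarz for the last inequality,
\begin{equation}\label{eq:res}
\eps\le\eps_x\le1,\qquad\eps_x^{-2}\le N\hat p_x/\eps^2,\qquad\sum_{x\in F}\hat p_x\eps_x\le2\eps .
\end{equation}

\paragraph{Duels and blocks.}
A \emph{duel} $(x,a,r)$, with $0<r\le1$, alternates between $a$ and $f(x)$ on visits of $x$. Let $\hat\alpha_i$ be the average reward difference after $i$ pairs of plays, and let $c_i=\sqrt{2\Lambda/i}$. The duel is lost as soon as $\hat\alpha_i<-c_i$. Otherwise it ends at $i=\lceil32\Lambda/r^2\rceil$, and it is won exactly when $\hat\alpha_i\ge3r/4$. It needs at most $66\Lambda/r^2$ visits.

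A \emph{block} lasts $\lceil2^{16}\Lambda^2N/\eps^2\rceil$ rounds. During a block, each context works through its list of duels and then plays $f$. Unfinished duels are lost.

\paragraph{Screening.}
For each action $a$ in the batch, draw $n=\lceil12\Lambda K/\eps\rceil$ independent \emph{probes} $(x,r)$ from $\hat p\times\mathrm{Uniform}[0,1]$. Schedule the duel $(x,a,r)$ if $x\in F$ and $r\ge\eps_x$. Run the duels of the whole batch in one block. An action passes if it wins at least $n\eps/(2K)$ duels.

\paragraph{Adoption.}
To adopt $a$, run the duels $(x,a,\eps_x/2)$ for all $x\in F$ in one block. At the end of the block, set $f(x)=a$ wherever the duel was won.

\paragraph{The budget is respected.}
The incumbent always uses at most $K+128KJ\le M/2$ actions, and a batch adds at most $M/2$. The next action of every context is fixed before $X_t$ arrives. Hence this is an $M$-state learner on every sample path.

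\subsection{The good event}

For an incumbent $f$, define
\[
\phi_f(a)=\sum_{x\in F}\hat p_x\bigl(\alpha_f(x,a)-\eps_x\bigr)_+,\qquad
\phi^+_f(a)=\sum_{x\in F}\hat p_x\bigl(2\alpha_f(x,a)-\eps_x\bigr)_+ .
\]

\begin{lemma}\label{lem:good}
With probability at least $1-1/T$, the following hold throughout the uncut schedule.
\begin{enumerate}[label=(\alph*),nosep]
\item The initial policy has gap at most $\eta_0$.
\item After each pilot, $\hat p_x/2\le p_x\le2\hat p_x$ for $x\in F$, and $p_x\le2\eps/N$ for $x\notin F$.
\item Every duel finishes within its block.
\item A duel $(x,a,r)$ is won if $\alpha_f(x,a)\ge r$, and lost if $\alpha_f(x,a)<r/2$. The sum of $\mu(x,f(x))-\mu(x,A_t)$ over any initial part of the duel is at most $17\Lambda/r$.
\item A screened action passes if $\phi_f(a)\ge\eps/K$, and fails if $\phi^+_f(a)<\eps/(4K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each concentration bound below fails with probability at most $2e^{-\Lambda}$. Since $\eta_*\ge T^{-1/2}$, there are at most $(NAT\Lambda)^C$ of them. A union bound therefore suffices when $C_0$ is large.

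(a) The kept policies use at most $K$ actions, so their gaps are nonnegative. By Markov's inequality, each has gap at most $\eta_0/2$ with probability at least $1/2$. Hence some kept policy has such a gap, except with probability $2^{-2\Lambda}$. By Hoeffding's inequality, every value is estimated within $\eta_0/4$.

(b) Apply \eqref{eq:chernoff}. If $p_x<\eps/(6N)$, then $\hat p_x<\eps/N$. Otherwise the expected count of $x$ is at least $8\Lambda$, and $p_x/2\le\hat p_x\le2p_x$.

(c) Fix $x\in F$ and let $u_x=66\Lambda N\hat p_x/\eps^2\ge1$. Charge each screening duel at $x$ its maximal length $66\Lambda/r^2$, which is at most $u_x$ by \eqref{eq:res}. Since $b\le2N/K$ and $n\le13\Lambda K/\eps$, the expected total charge in a batch is at most
\[
bn\hat p_x\int_\eps^1\frac{66\Lambda}{r^2}\,dr\le26\Lambda u_x .
\]
The probes are independent, so \eqref{eq:chernoff} bounds the total by $156\Lambda u_x$. An adoption block needs at most $4u_x$ visits of $x$. By (b) and \eqref{eq:chernoff}, each block supplies at least $2^{14}\Lambda^2N\hat p_x/\eps^2\ge156\Lambda u_x$ visits.

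(d) Write $\alpha=\alpha_f(x,a)$, and draw the duel's rewards in advance. Hoeffding's inequality gives $|\hat\alpha_i-\alpha|\le c_i$ for every $i$ up to the maximal length. A duel with $\alpha\ge0$ is then never stopped early. At the maximal length $c_i\le r/4$, which proves the claims about the outcome. If $a$ is played $i\ge2$ times, the duel survived pair $i-1$, so $-\alpha\le2c_{i-1}$. Therefore $-i\alpha\le1+2\sqrt{2\Lambda(i-1)}\le17\Lambda/r$.

(e) By (c) and (d), every probe with $x\in F$ and $\eps_x\le r\le\alpha_f(x,a)$ yields a win. The number of these probes is $\mathrm{Binomial}(n,\phi_f(a))$. Conversely, every win comes from a probe with $x\in F$ and $\eps_x\le r\le2\alpha_f(x,a)$. The number of those is binomial with mean at most $n\phi^+_f(a)$. Apply \eqref{eq:chernoff} to these two counts, using $n\eps/K\ge12\Lambda$.
\end{proof}

\subsection{Refinement halves the gap}

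\begin{lemma}\label{lem:halve}
On the event of Lemma~\ref{lem:good}, if $\textsc{Refine}(f,\eta)$ starts with $\gap(f)\le2\eta$, then every incumbent during the call has gap at most $2\eta$, and the output has gap at most $\eta$.
\end{lemma}

\begin{proof}
By (d), an adoption changes $f(x)$ only to a better action. Hence $\mu(x,f(x))$ never decreases, and $\phi_f(a)$ never increases during the call.

When $a$ is adopted, every $x\in F$ with $\alpha_f(x,a)\ge\eps_x/2$ switches to $a$. Afterwards $\phi_f(a)=0$. By (b) and (e), with $f$ denoting the incumbent before the switch, the value rises by at least
\[
\sum_{x\in F:\ \alpha_f(x,a)\ge\eps_x/2}\frac{\hat p_x}2\,\alpha_f(x,a)\ \ge\ \frac{\phi^+_f(a)}4\ \ge\ \frac{\eps}{16K}.
\]
If there are $128K$ adoptions, the value rises by at least $8\eps=\eta$, and we are done.

Otherwise the call ends with $W=\emptyset$. Each action has then been adopted or has failed a screening, so the final policy satisfies $\phi_f(a)<\eps/K$ for all $a$. Let $S^\star$ be the range of $f^\star$. For $x\in F$,
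\[
\alpha_f(x,f^\star(x))\le\eps_x+\sum_{a\in S^\star}\bigl(\alpha_f(x,a)-\eps_x\bigr)_+ .
\]
By (b) and \eqref{eq:res},
\[
\gap(f)\le\sum_{x\notin F}p_x+2\sum_{x\in F}\hat p_x\eps_x+2\sum_{a\in S^\star}\phi_f(a)\le2\eps+4\eps+2\eps=\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:M}}

\paragraph{Initial policy.}
This phase is nonempty only if $\eta_0<1$, which forces $J=\lfloor M/(512K)\rfloor$. Its gaps are nonnegative, so cutting it off can only lower its cost. Its contribution to \eqref{eq:excess} is at most
\[
C\Lambda(NA+\Lambda)/\eta_0\le C\Lambda^2NA\,2^{-J}/\eta_*\le C\Lambda^2D/\eta_* .
\]

In each later round, let $\bar f_t$ be the incumbent. It is fixed before $X_t$ arrives, so
\begin{equation}\label{eq:split}
\EE\,\gap(f_t)=\EE\,\gap(\bar f_t)+\EE\bigl[\mu(X_t,\bar f_t(X_t))-\mu(X_t,A_t)\bigr].
\end{equation}
The complement of the good event contributes at most $2$ to the sum of \eqref{eq:split} over $t$. We bound the two terms on the good event. There, Lemma~\ref{lem:halve} applies to every call by induction.

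\paragraph{Cost of the incumbent.}
Consider a call with parameter $\eta$. Each batch is followed by an adoption, or removes $b$ actions, or is the last batch. The call therefore has at most $C(K+A/b)$ blocks. Since $NA/b\le3NA/M+KA$, it lasts at most $C\Lambda^2d_M/\eta^2$ rounds, including the pilot. The incumbent's gap is at most $2\eta$, so the first term of \eqref{eq:split} totals at most $C\Lambda^2d_M/\eta$ during the call. After the last call it totals at most $T\eta_*$.

\paragraph{Cost of the duels.}
An action is screened again only if its previous batch led to an adoption. A call thus screens at most $A+128Kb\le A+256N$ actions, counted with multiplicity. By Lemma~\ref{lem:good}(d), the cost of a probe is at most $17\Lambda r^{-1}\mathbf 1\{r\ge\eps\}$. This bound is nonnegative, and its mean when the probe is drawn is $17\Lambda\log(1/\eps)\le C\Lambda^2$. The expected cost of screening is therefore at most
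\[
C(N+A)\,n\,\Lambda^2\le C\Lambda^3K(N+A)/\eta .
\]
The adoption duels cost at most $128K\cdot N\cdot34\Lambda/\eps$.

\paragraph{Total.}
Call $j$ contributes at most $C\Lambda^3d_M/\eta_j$, also if it is cut off, and $\sum_j1/\eta_j\le2/\eta_*$. Hence
\[
\EE\Reg(T)-T\eps^\star(K)\le C\Lambda^3D/\eta_*+T\eta_*+2\le C\sqrt{\Lambda^3DT}.
\]
This proves Theorem~\ref{thm:M}. \qed

\section{Scope and Limitations}\label{app:scope}

\paragraph{The transition window.}
For large $K$ and $K<M<CK\log K$, Theorem~\ref{thm:M} gives a saving over $\sqrt{NAT}$ of the form $e^{-cM/K}$. Theorem~\ref{thm:threshold} permits a saving of $e^{-C\sqrt{(M/K)\log(NA)}}$. In the regime of Corollary~\ref{cor:main}(iii), these bounds locate the order of the threshold but do not determine the rate inside it. The logarithmic factors in Corollary~\ref{cor:main} also remain open.

\paragraph{Computation.}
The learner of Theorem~\ref{thm:K} solves a coverage problem in each round, which is NP-hard in general; compare \cite[Theorem~3]{zou}. \textsc{Refine} takes polynomial time. When $M\ge512K\lceil\log_2T\rceil$, the initial phase is empty, so the whole $M$-state learner takes polynomial time.

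\paragraph{Model.}
The results concern i.i.d.\ contexts, a fixed query and a budget on runtime states. They are worst-case statements, and they do not bear on the empirical findings of \cite{zou}.

\end{document}
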